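# The Cost of False Urgency in Deadline Differentiated Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bitar and Xu showed that marginal cost pricing with earliest-deadline-first (EDF) scheduling makes a continuum of deferrable loads truthful. We show that a consumer of positive size can profit by ordering energy *earlier* than she needs it, and we ask what this false urgency costs. Consider consumers with all-or-nothing demands who value energy above the price of firm supply and do not order more than they need. For every list of demands, taken in deadline order, we determine the exact worst-case equilibrium welfare loss over deadlines and supply distributions. As a fraction of the cost of serving all demand from firm supply, it lies between $1/e$ and $1/2$. It is $1/e$ for one consumer and $1/2$ for any even number of equal consumers, however small. With four or more periods and EDF scheduling, no non-discriminatory scheme that gives surplus energy away is both incentive compatible and able to recover a fixed fraction of its cost for every supply distribution. A small change to the prices nevertheless removes most of the loss. For $n$ consumers with orders capped at one unit and arbitrary nondecreasing utilities, it brings every equilibrium within $\sqrt{2n}$ of the best guaranteed allocation, at an expected deficit of at most $\sqrt{n/2}$, both in units of the firm price. When values below the firm price are allowed, no non-discriminatory scheme improves on the order $\sqrt n$.

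## I. Introduction

An electric vehicle that stays parked all day can wait for the sun. An operator who knows how long each vehicle can wait will buy less firm energy and spill less renewable energy. That knowledge belongs to the vehicle owners, however, and they will share it only if sharing does not raise their bills.

### A. The Current Approach to Pricing Deadlines

In the forward market of Bitar and Xu [1], which builds on [2], consumers buy energy with guaranteed delivery deadlines. The supplier gives her renewable output to the outstanding orders with the earliest deadline. She buys firm energy only when an order would otherwise be late. Each deadline is priced at marginal cost, which is the firm price times the probability that firm energy is bought at that deadline or afterwards.

The incentive analysis of [1] concerns a consumer who claims a late deadline and gambles on early delivery. It shows that the gamble does not pay. The opposite lie needs no analysis there, because earlier deadlines cost more and an infinitesimal consumer cannot move prices.

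### B. A Market with Finitely Many Consumers

The motivating application in [1] is a car park with its own solar generation. Such a market has finitely many customers, and each of them moves prices. The opposite lie then becomes profitable.

**Example 1 (False urgency).** There are two periods, and firm energy costs 1. Solar output is zero in the first period and uniform on $[0,1]$ in the second. One vehicle needs one unit by the end of period 2. If its owner says so, a shortage in period 2 is certain and she pays 1. If she orders half a unit for each deadline, the second half is priced at $1/2$ and she pays $3/4$. The expected purchase of firm energy rises from $1/2$ to $5/8$. □

The owner creates an early shortage in order to prevent a late one. How much can be wasted in this way? Does competition among consumers limit the waste? Can other non-discriminatory prices remove it?

**Market Operation.** We keep the three steps of [1]. The supplier announces a pricing scheme, the consumers order simultaneously, and the orders are priced and delivered by EDF. The only change is that there are $n$ consumers, who anticipate their effect on prices.

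### C. Summary of Main Results

We normalize the firm price to 1 and write $T$ for total demand.

- Theorem 1 gives the exact worst-case equilibrium loss of marginal cost pricing for all-or-nothing consumers with values above 1 who do not over-order. The formula is governed by the consumer who holds the median unit of demand. It equals $T/e$ for one consumer and $T/2$ for any even number of equal ones. In the worst case, competition makes matters worse.

- Theorem 2 shows that exact truthfulness cannot be restored cheaply. With at least four periods, an incentive compatible scheme that gives surplus energy away recovers an arbitrarily small fraction of its cost in some markets.

- Theorem 3 introduces *ramp pricing*, which replaces the indicator of a shortage by a truncated linear function of its size. For orders capped at one unit, it reduces the worst-case loss from order $n$ to $\sqrt{2n}$, for every horizon and supply distribution and for all nondecreasing utilities. The benchmark is the best guaranteed allocation, and the supplier's expected deficit is at most $\sqrt{n/2}$.

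- Theorem 4 shows that the order $\sqrt n$ is optimal among non-discriminatory schemes when consumers may have arbitrary nonnegative values.

The proofs are collected in the appendices.

### D. Related Work

Truthful charging mechanisms for finitely many vehicles, such as [3], use payments that differ across consumers. We keep a common price menu.

The behavior closest to false urgency appears in the work of Brenner et al. [4], [5], where one large load withholds flexibility in a wholesale market to protect a low price. The study [5] measures the loss by simulation and leaves theory and multiple consumers for future work. Shah and Marden [6] analyze equilibria of coincident peak pricing. Equation (1) below shows that a deadline bill is a coincident peak charge on cumulative quantities. Pourpouneh and Rajabighamchi [7] prove impossibility results for coalitions that conceal time flexibility, in a model with fixed activation costs. These papers do not treat the market of [1], and we know of no earlier bound on its equilibrium loss with finitely many consumers.

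Multiplicative welfare guarantees for price-anticipating buyers are known in other markets [8], [9]. Guarantees of that kind say little here, since the value of a charged vehicle can dwarf the cost of charging it. Two of our tools are standard in that literature: a random deviation with density proportional to $1/r$, and the matching equal-revenue distribution [10], [11]. What is specific to deadlines is the use of the median to decide which consumers deviate, and how.

The idea that noise in supply or demand makes large markets efficient comes from [12]–[14]. Ramp pricing puts the noise in the price formula instead, and one scalar random variable serves all deadlines.

## II. Model of Demand

The periods are $1,\dots,N$, and deadline $k$ is the end of period $k$. Consumer $i\in\{1,\dots,n\}$ has a deadline $k_i$. Her utility $U_i(\omega_i)$ is a nondecreasing function of the energy $\omega_i$ that she receives by that deadline.

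She submits an *order* $a^i\in\mathbb R_+^N$, where $a^i_j$ is guaranteed by deadline $j$. Write $A^i_j=a^i_1+\dots+a^i_j$, with $A^i_0=0$. Orders are capped by $A^i_N\le\bar q$. The aggregate bundle is $x=\sum_i a^i$, with partial sums $X_j$.

A *pricing scheme* is a map $\kappa:\mathbb R_+^N\to\mathbb R_+^N$, which may depend on the supply distribution. All consumers face the same prices $\kappa(x)$. The payoff of consumer $i$ is $\mathbb E\,U_i(\omega_i)-\kappa(x)^\top a^i$.

**Definition 1 (Consumer types).** Let $q_i\in(0,\bar q]$ and $R_i\ge0$ be the *demand* and *value* of consumer $i$.

- She is *regular* if $R_i\ge1$, $0\le U_i(y)\le R_iy$ for $y\le q_i$, and $U_i(y)=R_iq_i$ for $y\ge q_i$.
- She is *all-or-nothing* if $U_i(y)=R_iq_i\mathbf 1\{y\ge q_i\}$.

Her *truthful* order is $q_ie_{k_i}$, where $e_k$ is the $k$th unit vector. An order is *safe* if $A^i_j=q_i$ for all $j\ge k_i$.

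Regular consumers are those for whom [1] proves incentive compatibility. All-or-nothing utility describes a vehicle that needs a given charge for its next trip.

**Definition 2 (Equilibrium).** An *equilibrium* is a random profile of orders, independent of the supply, such that no consumer gains by replacing her order with a measurable function of it. It is *conservative* if $A^i_N\le q_i$ almost surely for every $i$.

These are the correlated equilibria, and they include pure and mixed Nash equilibria. Conservativeness is the analogue of the no-overbidding condition for auctions [11]. It holds automatically when every demand equals the cap.

## III. Model of Supply

Let $s_j\ge0$ be the free renewable output in period $j$, with partial sums $S_j$. We retain the distributional assumption of [1] throughout.

**Assumption 1.** The law of $(s_1,\dots,s_N)$ is absolutely continuous and has compact support.

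### A. Scheduling Policy

Class $j$ consists of all energy ordered for deadline $j$. Under EDF, renewable output goes to the unfinished classes in order of deadline. Whatever remains of class $j$ at the end of period $j$ is bought from firm supply. Energy may be divided within a class by any measurable rule that does not exceed the individual orders. Our theorems hold for every such rule.

Define
$$W_j=X_j-S_j,\qquad M_k=\max_{0\le j\le k}W_j,\qquad M=M_N,$$
with $W_0=0$. Let $L$ be the last index at which $W_j=M$. For fixed orders, the maximizer is almost surely unique.

**Lemma 1 (EDF deliveries).**

(i) The firm energy bought in periods $1,\dots,k$ equals $M_k$.

(ii) If $j\ge k_i$ and $\omega_i>A^i_j$, then $W_j+\omega_i-A^i_j\le M_{k_i}$.

### B. Marginal Cost Pricing

The expected cost of a bundle is $C(x)=\mathbb EM$. The marginal cost price $\zeta_k(x)$ of [1, Theorem 2] is the probability that firm energy is bought in period $k$ or later. By Lemma 1,
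$$\zeta_k(x)=\mathbb P(L\ge k),\qquad \zeta(x)^\top a^i=\mathbb E A^i_L. \tag{1}$$

### C. Welfare

The welfare of an equilibrium is $\mathbb E[\sum_iU_i(\omega_i)-M]$. Its *loss* is the amount by which this falls short of the welfare of the best guaranteed allocation,
$$\sup_{d\in[0,\bar q]^n}\Big\{\sum_iU_i(d_i)-C\Big(\sum_id_ie_{k_i}\Big)\Big\}. \tag{2}$$
An extra unit of demand raises $C$ by between 0 and 1. Hence for regular consumers the supremum is attained at $d=q$, the truthful outcome.

## IV. Incentive Compatibility and Efficiency

This section concerns the prices $\zeta$.

### A. False Urgency

The manipulation in Example 1 requires neither a large consumer nor a special distribution.

**Proposition 1 (Failure of dominance).** Fix any supply distribution and any regular consumer with deadline at least 2. There are orders by finitely many other consumers against which some safe order is strictly better for her than the truthful one.

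For all-or-nothing consumers, false urgency is the only manipulation that matters. Define the *completion* of an order by $\hat A^i_j=\min\{A^i_j,q_i\}$ for $j<k_i$, and $\hat A^i_j=q_i$ for $j\ge k_i$.

**Lemma 2 (Safe orders suffice).** Let consumer $i$ be all-or-nothing with $R_i>1$, and fix the other orders. The completion of any order gives her at least the same payoff. It gives strictly more if the original order has $\mathbb P(\omega_i<q_i)>0$.

Safe orders form compact sets, on which payoffs are continuous by Assumption 1. The game restricted to them therefore has a mixed Nash equilibrium [15]. For a population of such consumers, Lemma 2 makes it a conservative equilibrium of the whole game.

### B. The Worst-Case Welfare Loss

Number the consumers so that $k_1\le\dots\le k_n$, and let $T=\sum_iq_i$. The *median consumer* $m$ is the least index with $q_1+\dots+q_m\ge T/2$. Put
$$\alpha=\sum_{i<m}q_i,\qquad \beta=\sum_{i>m}q_i,\qquad h=\alpha+q_m-\beta\in[0,2q_m).$$
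Define
$$\Lambda(q)=\beta+\theta,\qquad \theta=\begin{cases}h/e,& h\le q_m,\\[2pt] q_m\,e^{h/q_m-2},& h>q_m.\end{cases}$$

**Theorem 1 (The cost of false urgency).** Let the consumers be all-or-nothing, with demands $q_1,\dots,q_n$ and values $R_i>1$.

(i) For every horizon, all deadlines $k_1\le\dots\le k_n$, and every supply distribution, every conservative equilibrium has loss at most $\Lambda(q)$.

(ii) For every $\delta>0$ there are deadlines $k_1\le\dots\le k_n$ with $N=4$, a supply distribution, and a conservative pure Nash equilibrium with loss greater than $\Lambda(q)-\delta$. In this equilibrium every consumer would be strictly worse off with her truthful order.

**Corollary 1.** For all demands, $T/e\le\Lambda(q)\le T/2$. For $n$ equal consumers,
$$\frac{\Lambda(q)}{T}=\begin{cases}\dfrac12,& n\text{ even},\\[6pt] \dfrac12-\dfrac1n\Big(\dfrac12-\dfrac1e\Big),& n\text{ odd}.\end{cases}$$

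The worst equilibria have a simple structure. Patient consumers advance their orders into a sunny period, which costs them nothing and protects them on cloudy days. In doing so they exhaust the supply on which less patient consumers rely. Those consumers then advance their own orders into a dark period, where firm energy is bought. The abundant supply at the end of the day is spilled.

**Remark 1.** Part (ii) is a worst-case statement. Its supply distribution depends on the population, and we do not claim that its equilibrium is unique. Part (i) of the next proposition reconciles it with the continuum result of [1]. Part (ii) shows that the bound of about one half on wasted energy does not depend on all-or-nothing utility.

**Proposition 2.**

(i) In the setting of Theorem 1(i), suppose that each $s_k$ has conditional density at most $f$ given the other supplies. Then the loss is at most $f\sum_iq_i^2$.

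(ii) For arbitrary regular consumers, the expected purchase of firm energy in a conservative equilibrium exceeds its truthful level by at most $(T+\max_iq_i)/2$. For an even number of equal consumers the excess is at most $T/2$.

## V. Alternative Pricing Schemes

### A. Limits of Incentive Compatibility

Call a scheme *incentive compatible* if the truthful order of every regular consumer is a best response to all orders of finitely many others. Say that it has *free surplus* if $\kappa_k(x)=0$ whenever $\zeta_k(x)=0$, that is, whenever an extra unit with deadline $k$ would cost the supplier nothing.

The flat price 1 is incentive compatible and covers cost, but lacks free surplus. The prices $\zeta$ have free surplus and cover cost, but are not incentive compatible. The three properties cannot be combined in general, even if only a fraction of the cost must be covered.

**Theorem 2 (No exact remedy).** Let $N\ge4$ and $0<\delta<1/3$. There are a supply distribution and a bundle $x$ with $C(x)>0$ for which, under EDF scheduling, every incentive compatible scheme with free surplus satisfies
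$$\kappa(x)^\top x\le20\,\delta\,C(x).$$

### B. Ramp Pricing

Let $F_k=M-M_{k-1}$ be the firm energy bought in period $k$ or later. The marginal cost price is $\mathbb P(F_k>0)$. For a width $H>0$, define the *ramp price*
$$\kappa^H_k(x)=\mathbb E\min\{1,\,F_k/H\}.$$

**Theorem 3 (Ramp pricing).** For every horizon and supply distribution, the following hold.

(i) The prices $\kappa^H_k$ are nonincreasing in $k$ and at most $\zeta_k$, and $\kappa^H(x)^\top x\ge C(x)-H/2$.

(ii) Whatever the others order, a regular consumer gains at most $q_i^2/H$ by deviating from her truthful order.

(iii) For arbitrary nondecreasing utilities, every equilibrium has loss at most $H/2+n\bar q^{\,2}/H$. For regular consumers the loss is at most $H/2+\sum_iq_i^2/H$.

The choice $H=\bar q\sqrt{2n}$ requires no knowledge of deadlines or utilities. It gives a loss of at most $\bar q\sqrt{2n}$, an expected deficit of at most $\bar q\sqrt{n/2}$, and a gain from lying of at most $\bar q/\sqrt{2n}$ for each regular consumer.

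**Remark 2.** Part (iii) does not require conservativeness. It covers concave utilities and values below the firm price, for which incentive compatibility can fail even in the continuum [1]. For such consumers the benchmark is still (2), and not the best supply-contingent allocation.

**Theorem 4 (Optimality of the rate).** Let $N=1$, $\bar q=1$ and $n\ge4$, and let $s_1$ be uniform on $[\lfloor n/2\rfloor,\lfloor n/2\rfloor+1]$. For every pricing scheme there are $n$ all-or-nothing consumers, with unit demands and values $R_i\ge0$, and a pure Nash equilibrium with loss at least $(\sqrt n-2)/6$.

Thus, over all horizons, supply distributions and nondecreasing utilities, the best non-discriminatory scheme has worst-case loss of order $\bar q\sqrt n$. Marginal cost pricing has worst-case loss at least $\bar qn/e$.

## VI. Conclusion

In a finite deadline market, consumers can profit by hiding their patience. For all-or-nothing consumers with values above the firm price who do not over-order, we found the exact worst-case cost of this behavior, which can reach half the firm cost of all demand. Pricing shortages on a ramp reduces the loss from linear to square-root order in the number of consumers.

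Two questions remain open. The first is how large the loss can be at the *best* equilibrium of marginal cost pricing. The second concerns the rate $\sqrt n$. Our lower bound may use values below the firm price, so a better rate might be possible for regular consumers, subject to free surplus and a small deficit.

## Appendix A. Proofs of Lemmas 1 and 2 and Proposition 1

*Lemma 1.* (i) Let $B_k$ be the firm energy bought through period $k$. Feasibility gives $B_k\ge W_k$. If firm energy is bought in period $k$, then class $k$ was unfinished until that moment. No energy has then been spilled or given to a later class, so $B_k=W_k$. Otherwise $B_k=B_{k-1}$. Hence $B_k=\max\{B_{k-1},W_k\}$, and $B_k=M_k$ by induction.

(ii) By deadline $k_i$, classes later than $j$ have received at least $\omega_i-A^i_j>0$. Under EDF this requires classes $1,\dots,j$ to be complete. Total deliveries by that deadline are therefore at least $X_j+\omega_i-A^i_j$. They are also at most $S_{k_i}+M_{k_i}\le S_j+M_{k_i}$. ∎

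*Lemma 2.* Drop the index $i$, and let hats denote quantities after completion. By (1), it suffices to compare the realized payoffs $U(\omega)-A_L$.

The completion always yields at least $(R-1)q>0$. If $\omega<q$, the original order yields at most 0. Suppose that $\omega\ge q$, so that the two utilities agree. If $A_L\ge q$, then $\hat A_{\hat L}\le A_L$.

It remains to treat $A_L<q$. Then $L<k$, since otherwise Lemma 1(ii) with $j=L$ would give $W_L<M$. Hence $\hat W_L=M$. We have $\hat W_j\le W_j$ if $j<k$ or $A_j\ge q$. For all other $j$, Lemma 1(ii) gives $\hat W_j=W_j+q-A_j\le M$. So $L$ maximizes $\hat W$. Almost surely $\hat L=L$, and the bills agree. ∎

*Proposition 1.* Let the consumer have deadline $k$ and demand $q$, and let $\sigma>0$ be the essential supremum of $s_k$. Let the others order more than the essential supremum of $S_{k-1}$ for deadline $k-1$, order $(\sigma-q)^+$ for deadline $k$, and order nothing else.

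Under the truthful order, $W_k\ge W_{k-1}>0\ge W_j$ for $j<k-1$, almost surely. Thus $L\ge k$ and the bill is $q$. Suppose instead that she orders $\min\{q,\sigma\}/2$ for deadline $k$ and the rest for deadline $k-1$. Then $x_k<\sigma$, so $L=k-1$ with positive probability, and her bill is less than $q$. ∎

## Appendix B. Proof of Theorem 1(i)

Fix a conservative equilibrium. Expectations are over both the orders and the supply. Let $X^*_j=\sum_iq_i\mathbf 1\{k_i\le j\}$ be the cumulative truthful demand, and set
$$M^*=\max_{0\le j\le N}(X^*_j-S_j),\qquad \ell=M-M^*.$$
By Lemma 2, $\omega_i=q_i$ almost surely for every $i$. The loss is therefore $\mathbb E\ell$. Define
$$g_i=q_i-A^i_L\in[0,q_i],\qquad v_i=M-\max_{j\ge k_i}\big(W_j+q_i-A^i_j\big).$$
We call $g_i$ the *saving* of consumer $i$, since her bill is $q_i-\mathbb Eg_i$.

**Step 1: two bounds on $\ell$.** For every $j$,
$$\ell\le M-W_j+X_j-X^*_j. \tag{3}$$
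Taking $j=L$ gives
$$\ell\le X_L=\sum_i(q_i-g_i). \tag{4}$$
Next take an index $j\ge k_i$ that attains the maximum in the definition of $v_i$. Then $M-W_j=v_i+q_i-A^i_j$. Each consumer $l<i$ has $k_l\le j$ and $A^l_j\le q_l$, so
$$X_j-X^*_j\le A^i_j-q_i+\sum_{l>i}q_l.$$
Hence, for every $i$,
$$\ell\le v_i+\sum_{l>i}q_l. \tag{5}$$

**Step 2: a family of deviations.** For $0<r\le q_i$, let consumer $i$ switch to the safe order with cumulative quantities $\min\{A^i_j,q_i-r\}$ for $j<k_i$ and $q_i$ for $j\ge k_i$. Primes denote quantities after the switch. We claim that
$$v_i>0\ \text{ and }\ r<g_i+v_i\quad\Longrightarrow\quad g_i'\ge\max\{g_i,r\}. \tag{6}$$

If $L\ge k_i$, then $v_i\le-g_i\le0$. So the hypothesis of (6) forces $L<k_i$, and
$$W'_L=M-(r-g_i)^+>M-v_i=\max_{j\ge k_i}W'_j.$$
Thus $L'<k_i$ and $g'_i\ge r$. If moreover $r\le g_i$, then $W'_L=M$, while $W'_j\le W_j$ for all $j<k_i$. In that case $L'=L$ and $g_i'=g_i$. This proves (6).

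Since $\omega_i=q_i$, Lemma 1(ii) gives $v_i\ge0$. Therefore $L\ge k_i$ implies $g_i=v_i=0$. The event $\{L<k_i,\ v_i=0\}$ is null by Assumption 1, because on it some difference $S_j-S_{j'}$ with $j\ne j'$ takes a value determined by the orders. Hence, almost surely, $g_i+v_i>0$ implies $v_i>0$.

The deviation gives full utility, and savings are never negative. The equilibrium condition and (6) therefore yield
$$\mathbb E\psi_i(r)\le0,\qquad\text{where}\quad \psi_i(r)=\max\{g_i,r\}\mathbf 1\{r<g_i+v_i\}-g_i. \tag{7}$$
For consumers after the median we use only the truthful deviation $r=q_i$. Put
$$\Phi=\sum_{i>m}\psi_i(q_i),\qquad\text{so that}\quad\mathbb E\Phi\le0.$$

**Step 3: the median consumer.** Let $\rho(r)=\min\{r,q_m\}$. For $h>0$, the definition of $\theta$ is equivalent to
$$\int_\theta^h\frac{dr}{\rho(r)}=1. \tag{8}$$
Set
$$\Psi=\int_\theta^h\psi_m(\rho(r))\,\frac{dr}{\rho(r)}$$
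if $h>0$, and $\Psi=0$ if $h=0$. By (7), $\mathbb E\Psi\le0$. We claim that
$$\theta+\Psi\ge\max\big\{0,\ \min\{v_m,\,h-g_m\}\big\}. \tag{9}$$

This is clear if $h=0$. If $g_m>h>0$, the integrand vanishes and the right side of (9) is 0. If $g_m\le h$, we use
$$\psi_m(\rho(r))\ge\rho(r)\mathbf 1\{r<g_m+v_m\}-g_m.$$
Together with (8), this gives
$$\theta+\Psi\ge\min\{g_m+v_m,\,h\}-g_m=\min\{v_m,\,h-g_m\}\ge0,$$
which proves (9).

**Step 4: combining the bounds.** Call a consumer $i>m$ *blocked* if $g_i+v_i\le q_i$. Then
$$\psi_i(q_i)=\begin{cases}-g_i\ge-q_i,& i\text{ blocked},\\ q_i-g_i\ge0,&\text{otherwise}.\end{cases}$$

Suppose first that some consumer is blocked, and let $i$ be the last one. Then $v_i\le q_i+\psi_i(q_i)$, and (5) gives
$$\ell\le\sum_{l\ge i}\big(q_l+\psi_l(q_l)\big)\le\beta+\Phi. \tag{10}$$

Suppose instead that nobody is blocked. Then $\Phi=\sum_{i>m}(q_i-g_i)\ge0$, and (4) gives
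$$\ell\le\alpha+q_m-g_m+\Phi=\beta+(h-g_m)+\Phi. \tag{11}$$
Also, (5) with $i=m$ gives $\ell\le\beta+v_m\le\beta+v_m+\Phi$.

In both cases (9) implies $\ell\le\beta+\theta+\Psi+\Phi$. Taking expectations gives $\mathbb E\ell\le\Lambda(q)$. ∎

## Appendix C. Proof of Theorem 1(ii)

Write $q=q_m$. We have $\theta<q$. We also have $\alpha-\beta=h-q\le\theta$, because $e^{u-2}\ge u-1$. Choose $\eta\in(0,1)$ so small that $\gamma=\theta+\eta<q$, and put
$$\lambda=\frac{\alpha}{\beta+\gamma}\in[0,1).$$

**The orders.** For small $\varepsilon>0$, take the following deadlines and safe orders.

| Consumer | Deadline | Order |
|---|---|---|
| $i<m$ | 2 | $(q_i-\varepsilon,\ \varepsilon,\ 0,\ 0)$ |
| $i=m$ | 3 | $(q-\gamma,\ \lambda\gamma,\ (1-\lambda)\gamma,\ 0)$ |
| $i>m$ | 4 | $(0,\ \lambda q_i,\ (1-\lambda)q_i-\varepsilon,\ \varepsilon)$ |

We take $\varepsilon$ small enough that $q-\gamma$, every $q_i$, and the class-3 order of every $i\ge m$ exceed $3\varepsilon$. We also require
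$$q\Big(\frac{\gamma}{q-\varepsilon}\Big)^{1+\eta}<\gamma. \tag{12}$$
The aggregate bundle satisfies $x_1\ge q-\gamma$ and $x_2\ge\alpha$, and
$$x_1=\alpha+q-\gamma+O(\varepsilon),\qquad x_2+x_3=\beta+\gamma+O(\varepsilon).$$

**The supply.** Let $u_1,\dots,u_4$ be uniform on $[0,\varepsilon]$. Let $V\ge\gamma$ satisfy
$$\mathbb P(V>r)=\big(\gamma/\rho(r)\big)^{1+\eta},\qquad\gamma\le r\le2q,$$
with its remaining mass uniform on $[2q,3q]$. These five variables are independent. Note that $r\,\mathbb P(V>r)\le\gamma$ for $0\le r\le q$.

The day is cloudy with probability $\eta$ if $m<n$, and is never cloudy if $m=n$. Otherwise it is sunny. The supply is
$$\text{sunny:}\quad s=(u_1,\ x_2+u_2,\ x_3+V-\gamma-u_2,\ T+u_4),$$
$$\text{cloudy:}\quad s=(u_1,\ u_2,\ u_3,\ x_4+u_4).$$
This law satisfies Assumption 1.

By Lemma 2 it suffices to consider safe deviations. A safe deviation by consumer $i$ leaves $W_j$ unchanged for $j\ge k_i$, and she saves nothing unless $L'<k_i$. We show that the proposed orders are best responses on each kind of day separately. We will twice use the inequality
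$$r\,\mathbb P(u>r-\varepsilon)\le\varepsilon\qquad(r\ge0) \tag{13}$$
for $u$ uniform on $[0,\varepsilon]$. Its left side equals $\varepsilon$ at $r=\varepsilon$ and vanishes for $r\ge2\varepsilon$.

**Sunny days.** Here
$$W_1=x_1-u_1,\qquad W_2=W_1-u_2>0,\qquad W_3=W_1-(V-\gamma),\qquad W_4<W_3.$$
So $L=1$ almost surely. Consumers $i>m$ pay nothing and cannot do better.

Suppose that a consumer $i<m$ orders $(q_i-r,r,0,0)$. Since $W_2>0$, we have $L'\ne0$. She saves $r$ only if $W'_1>W_2$, that is, only if $u_2>r-\varepsilon$. By (13), the proposed order is optimal, and the truthful order saves nothing.

The median consumer saves $\gamma$ under her proposed order. Consider a deviation with cumulative quantities $A'_j$. Let $J$ be the last maximizer of $W'_0,W'_1,W'_2$, and let $r=q-A'_J$. Both depend only on $(u_1,u_2)$, and are therefore independent of $V$. She saves $r$ if $W'_J>W_3$, and nothing otherwise. Substitution gives
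$$W'_J-W_3\le\begin{cases}V-r,& J\in\{1,2\},\\ V-q+\varepsilon,& J=0.\end{cases}$$
Given $(u_1,u_2)$, her expected saving is at most $r\,\mathbb P(V>r)\le\gamma$ in the first case. In the second case it is at most $q\,\mathbb P(V>q-\varepsilon)$, which is less than $\gamma$ by (12). So her proposed order is optimal. The truthful order always has $r=q$, and by (12) it saves strictly less than $\gamma$.

**Cloudy days.** These occur only if $m<n$. After any unilateral deviation, class 3 still contains an order larger than $3\varepsilon\ge S_3$. Hence $W_3'>W_j'$ for $j\le2$, and $L'\ge3$. Consumers $i\le m$ save nothing, whatever safe order they place.

A consumer $i>m$ who orders $r$ for deadline 4 saves $r$ exactly when $u_4>r-\varepsilon$. By (13), the proposed order is optimal, and the truthful order saves nothing.

The orders therefore form a Nash equilibrium in which truth-telling is strictly worse for everyone.

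**The loss.** Safe orders give $X\ge X^*$, so $\ell\ge0$ on every day. On a sunny day,
$$M=\beta+h-\gamma+O(\varepsilon),\qquad S_2\ge\alpha,\qquad S_3=\beta+V+O(\varepsilon),\qquad S_4\ge T.$$
Since $(X_1^*,\dots,X_4^*)=(0,\alpha,\alpha+q,T)$, it follows that $M^*=(h-V)^++O(\varepsilon)$. Thus
$$\mathbb E[\ell\mid\text{sunny}]=\beta-\gamma+\mathbb E\min\{h,V\}+O(\varepsilon).$$
Let $\varepsilon\to0$ and then $\eta\to0$. If $h=0$, this expression tends to $\beta=\Lambda(q_1,\dots,q_n)$. If $h>0$, then $\gamma<h$ for small $\eta$, and by (8),
$$\mathbb E\min\{h,V\}-\gamma=\int_\gamma^h\Big(\frac{\gamma}{\rho(r)}\Big)^{1+\eta}dr\ \longrightarrow\ \theta.$$
The probability of a sunny day tends to 1, which completes the proof. ∎

## Appendix D. Proofs of Corollary 1 and Proposition 2

*Corollary 1.* For $1\le u\le2$ we have $u/e\le e^{u-2}\le u/2$. The first inequality is $u\le e^{u-1}$, and the second follows from convexity. Hence $h/e\le\theta\le h/2$. The general bounds follow from $T=2\beta+h$. For equal consumers, $h=0$ when $n$ is even and $h=T/n$ when $n$ is odd. ∎

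*Proposition 2.* (i) Inequality (3) with $j=L$ gives
$$\ell\le\sum_i\big(q_i\mathbf 1\{L<k_i\}-g_i\big).$$
By (7), $\mathbb Eg_i\ge q_i\mathbb P(v_i>q_i)$, and $v_i>q_i$ implies $L<k_i$. Therefore
$$\mathbb E\ell\le\sum_iq_i\,\mathbb P(L<k_i,\ 0\le v_i\le q_i).$$
On $\{L<k_i\}$,
$$v_i=\max_{j<k_i}W_j-\max_{j\ge k_i}\big(W_j+q_i-A^i_j\big).$$
The right side is $s_{k_i}$ plus a function of the orders and the other supplies. Each probability above is therefore at most $fq_i$.

(ii) The excess firm purchase is $\mathbb E\ell$. Inequalities (4), (5) and (6) use only conservativeness. The truthful deviation gives maximal utility, so in equilibrium it cannot lower the expected bill. Moreover, $q_i<g_i+v_i$ implies $v_i>0$. Thus $\mathbb E\psi_i(q_i)\le0$ still holds.

The derivations of (10) and (11) use nothing further, and they are valid for any index $m$ with $\beta=\sum_{i>m}q_i$. They give $\ell\le\max\{\beta,\,T-\beta\}+\Phi$, and hence $\mathbb E\ell\le\max\{\beta,\,T-\beta\}$. Some $m\in\{1,\dots,n\}$ has $|\beta-T/2|\le\max_iq_i/2$. For an even number of equal consumers, $m=n/2$ gives $\beta=T/2$. ∎

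## Appendix E. Proof of Theorem 2

Choose the unit of energy so that $\bar q\ge2$. Let the supplies be independent, with $s_1,s_2$ uniform on $[1,1+\delta/8]$ and all others uniform on $[0,\delta/8]$. We list only the first four coordinates of each bundle, as the rest are zero. Every consumer below has the regular utility $\min\{y,q\}$.

**Step 1.** Let $z=(1+\delta,0,z_3,z_4)$ with $z_3+z_4=1$. Then $L=1$ almost surely, so free surplus gives $\kappa_j(z)=0$ for $j\ge2$. A consumer with deadline 1 who holds all of class 1 can cut her order to 1. This makes $L=0$, so she pays nothing, and she loses $\delta$ in utility. Incentive compatibility therefore gives $\kappa_1(z)\le\delta$.

**Step 2.** Let $x=(1-2\delta,\,0,\,1,\,3\delta)$. Then $C(x)\ge\mathbb EW_4\ge\delta/2$.

A consumer holding all of class 3, or all of class 4, can move $3\delta$ of her order to deadline 1. The resulting bundle has the form of Step 1, so her bill becomes at most $3\delta^2$. Hence
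$$x_3\kappa_3(x)\le3\delta^2,\qquad x_4\kappa_4(x)\le3\delta^2.$$

**Step 3.** Let
$$x'=(1-3\delta,\ \delta,\ 1,\ 3\delta),\qquad x''=(1-3\delta,\ 0,\ 1+\delta,\ 3\delta).$$

- At $x$, a consumer with demand $\delta$ and deadline 1 can claim deadline 2, producing $x'$. EDF then serves all of class 2 in period 1, so she loses nothing. Thus $\kappa_1(x)\le\kappa_2(x')$.
- At $x'$, a consumer with demand $\delta$ and deadline 2 can claim deadline 3, producing $x''$. EDF then serves all of class 3 by period 2. Thus $\kappa_2(x')\le\kappa_3(x'')$.
- At $x''$, a consumer holding all of class 3 can move $4\delta$ to deadline 1. Step 1 gives $\kappa_3(x'')\le4\delta^2$.

It follows that $x_1\kappa_1(x)\le4\delta^2$. Altogether, $\kappa(x)^\top x\le10\delta^2\le20\delta\,C(x)$. ∎

## Appendix F. Proof of Theorem 3

Let $\tau$ be uniform on $(0,H)$ and independent of everything else. Let $I$ be the first index $j\ge0$ with $W_j\ge M-\tau$. Then $W_I=M_I$, and $I\ge k$ exactly when $\tau<F_k$. For fixed orders, therefore,
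$$\kappa^H_k(x)=\mathbb P(I\ge k),\qquad\kappa^H(x)^\top a^i=\mathbb EA^i_I.$$

Next observe that
$$F_k=\Big(\max_{j\ge k}W_j-\max_{j<k}W_j\Big)^+.$$
Replacing $a^i$ by $d\,e_k$ raises each difference $W_j-W_l$ with $l<k\le j$ by at most $d$. Hence
$$\kappa^H_k(x-a^i+d\,e_k)\le\kappa^H_k(x)+d/H. \tag{14}$$

(i) The first two assertions follow from the formula for $\kappa^H$ and from $I\le L$. The revenue is $\mathbb EX_I\ge\mathbb EW_I\ge\mathbb EM-H/2$.

(ii) Drop the index $i$, and let $x$ be the bundle after the deviation. If $I\ge k$, then $\omega\le A_I$. Indeed, otherwise Lemma 1(ii) would give $W_I<M_k\le M_I$. A regular consumer has $U(\omega)\le U(q)-(q-\omega)^+$. Consequently
$$U(\omega)-A_I\le U(q)-q\mathbf 1\{I\ge k\}.$$
Her payoff is thus at most $U(q)-q\kappa^H_k(x)$. By (14), the truthful payoff is at least this amount minus $q^2/H$.

(iii) Fix $d\in[0,\bar q]^n$ and let $x^*=\sum_id_ie_{k_i}$, with partial sums $X_j^*$. Put $M^*=\max_j(X^*_j-S_j)$. Consumer $i$ can deviate to $d_ie_{k_i}$. By (14), the equilibrium condition gives
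$$\mathbb E\big[U_i(\omega_i)-A^i_I\big]\ge U_i(d_i)-d_i\,\mathbb P(I\ge k_i)-d_i^2/H.$$
Summing over $i$,
$$\mathbb E\sum_iU_i(\omega_i)\ge\sum_iU_i(d_i)+\mathbb E\big[X_I-X^*_I\big]-\sum_i\frac{d_i^2}{H}.$$
Finally,
$$X_I-X^*_I=W_I-(X^*_I-S_I)\ge M-\tau-M^*.$$
The equilibrium welfare is therefore at least
$$\sum_iU_i(d_i)-C(x^*)-\frac H2-\sum_i\frac{d_i^2}{H}.$$
Take the supremum over $d$, or take $d=q$ for regular consumers. ∎

## Appendix G. Proof of Theorem 4

Let $b=\lfloor n/2\rfloor$ and $w=\lfloor\sqrt n/2\rfloor\ge1$. Then $b-w\ge0$ and $b+w+1\le n$.

Suppose that $z$ *insiders* with value at least $\kappa(z)$ order one unit each, while $n-z$ *outsiders* with value at most $\kappa(z+1)$ order nothing. This is a Nash equilibrium, since fractional orders give no utility and prices are nonnegative. We distinguish three cases.

1. *$\kappa(b-w+1)\ge1/3$.* Take $z=b-w$, with insider value $\kappa(z)$ and outsider value $1/3$. Serving $w$ outsiders would cost nothing, so the loss is at least $w/3$.

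2. *$\kappa(b+w+1)\le2/3$.* Take $z=b+w+1$, with insider value $2/3$ and outsider value 0. Dropping $w$ insiders would save $w$ in cost, so the loss is at least $w/3$.

3. *Neither holds.* Then $\kappa$ rises by more than $1/3$ in $2w$ unit steps. Some integer $z\in[b-w+1,\,b+w]$ therefore has $\kappa(z+1)-\kappa(z)>1/(6w)$. Give the insiders value $\kappa(z)$ and the outsiders value $\kappa(z+1)$. Exchanging $\min\{z,n-z\}\ge n/2-w$ insiders for outsiders leaves the cost unchanged, so the loss is at least $(n/2-w)/(6w)$.

Each of these bounds is at least $(\sqrt n-2)/6$. ∎

## References

[1] E. Bitar and Y. Xu, "Deadline differentiated pricing of deferrable electric loads," *IEEE Trans. Smart Grid*, 2017; arXiv:1407.1601.

[2] E. Bitar and S. Low, "Deadline differentiated pricing of deferrable electric power service," in *Proc. IEEE CDC*, 2012.

[3] E. H. Gerding, V. Robu, S. Stein, D. C. Parkes, A. Rogers, and N. R. Jennings, "Online mechanism design for electric vehicle charging," in *Proc. AAMAS*, 2011.

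[4] A. Brenner, D. Deka, L. Roald, and S. Amin, "Strategic spatial load shifting and market efficiency," arXiv:2604.10998, 2026.

[5] A. Brenner, D. Deka, and S. Amin, "Market efficiency and capacity investment under flexible price-making loads: A computational study," arXiv:2610.41196, 2026.

[6] V. Shah and J. R. Marden, "Playing with peaks: A game-theoretic comparison of electricity pricing mechanisms," arXiv:2511.10854, 2025.

[7] M. Pourpouneh and F. Rajabighamchi, "Cost sharing with hidden time flexibility," arXiv:2609.27623, 2026.

[8] R. Johari, S. Mannor, and J. N. Tsitsiklis, "Efficiency loss in a network resource allocation game: The case of elastic supply," *IEEE Trans. Autom. Control*, 2005.

[9] M. Babaioff, B. Lucier, N. Nisan, and R. Paes Leme, "On the efficiency of the Walrasian mechanism," in *Proc. ACM EC*, 2014.

[10] V. Syrgkanis and É. Tardos, "Composable and efficient mechanisms," in *Proc. ACM STOC*, 2013.

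[11] T. Roughgarden, V. Syrgkanis, and É. Tardos, "The price of anarchy in auctions," *J. Artif. Intell. Res.*, 2017.

[12] J. M. Swinkels, "Efficiency of large private value auctions," *Econometrica*, 2001.

[13] M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden, and V. Syrgkanis, "The price of anarchy in large games," in *Proc. ACM STOC*, 2016.

[14] R. Cole and Y. Tao, "Large market games with near optimal efficiency," in *Proc. ACM EC*, 2016.

[15] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, 1952.
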